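# Minimax Rates for Forecasting with Nonparametric Ordinary Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solutions of $\dot u=f(u)$ in $\mathbb R^d$ are started at known points and observed with Gaussian noise. The model function $f$ lies in a Hölder ball of smoothness $\beta\ge1$. We determine how well the state a fixed time $\tau$ ahead can be forecast. All rates for the squared error have the form $n^{-2\beta/(2\beta+D)}$, and regression that ignores the differential equation has $D=d$. Suppose that the set where $f$ is slow is as small as it is near nondegenerate equilibria. Then the $L^2$ minimax rate over all sequential designs has $D=d-\min(\beta+1,d)/(\beta+1)$, up to a logarithm if $\beta=d-1$. It is attained with uniformly random initial conditions and one observation at time $\tau$, although such data do not identify $f$. For the same data, the minimax rate at a single point where the speed is bounded below has $D=d-\min(\beta,d)/(\beta+1)$, up to logarithms. If $\beta>1$, one further observation per trajectory at a random time restores the first value, again up to logarithms. For $1<\beta<d$, equidistant sampling therefore costs a power of $n$, even though the forecast time is itself a sampling time.

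## 1 Introduction

**Motivation.** A main reason to learn a dynamical system is to predict its future. One can regress the future state on the present one, or one can use the knowledge that both lie on a solution of a differential equation. This article determines how much that knowledge is worth.

**Model.** Let $U(f,x,t)$ be the solution at time $t$ of the ordinary differential equation (ODE) $\dot u=f(u)$ with $u(0)=x\in\mathbb R^d$. We observe
$$Y_i=U(f,X_i,T_i)+\varepsilon_i$$
with known $X_i,T_i$ and Gaussian noise. The function $f$ is $\beta$-smooth. The target is the *propagator* $\Psi_f:=U(f,\cdot,\tau)$ for a fixed $\tau>0$.

**Snake, Stubble and Aliasing.** Schötz and Siebel [SS24] and Schötz [Sch24] study the estimation of $f$ from many short trajectories (stubble) or few long ones (snake). Under optimal balancing, both lead to the squared error $n^{-2\beta/(2\beta+2+d)}$. Forecasting is named in [Sch24] as a separate objective, to be served by solving the estimated equation.

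In [SS24, Theorem 3.6], two different model functions are constructed whose flows agree at all multiples of a time step. We call this *aliasing*. Remark 3.9 there asks whether varying time steps lead to a different minimax rate. We answer the corresponding question for forecasting. One might expect aliasing to be harmless here, since aliased fields have the same propagator. This turns out to be true for the integrated error and false for the pointwise error.

**Related Work.** The propagator is $\beta$-smooth, so ordinary regression estimates it with squared error $n^{-2\beta/(2\beta+d)}$ [Sto82]. Regression estimates of the flow are intermediate steps in [Sch24] and [Hen25]. The reconstruction of an observed trajectory is treated in [Lah+22], and time-dependent velocity fields in [YBM26]. Entropy bounds for classes of ODEs appear in [PB26].

The closest result concerns a different experiment. If $f$ *itself* is observed with noise, its integral curves can be estimated as if the dimension were $d-1$; see [KSC07, Sak10] for $\beta=2$. There, the direction along which to average can be learned from the data. In our main design it cannot even be identified. To our knowledge, minimax rates for the propagator from noisy trajectories were not known.

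**Contributions.** Define the effective dimensions
$$d_\star:=d-\frac{\min(\beta+1,d)}{\beta+1},\qquad d_{\rm eq}:=d-\frac{\min(\beta,d)}{\beta+1}.$$
Then $d_\star\le d_{\rm eq}<d$, and $d_\star<d_{\rm eq}$ exactly if $\beta<d$. We prove that the minimax squared error is $n^{-2\beta/(2\beta+D)}$ in the following settings.

| Loss | Condition on $f$ | Design | $D$ | Gap between bounds |
|---|---|---|---|---|
| $L^2$ | none | best sequential design | $d$ | constant |
| $L^2$ | small slow set | best sequential design | $d_\star$ | constant; logarithmic if $\beta=d-1$ |
| pointwise or uniform | speed bounded below | random start, time $\tau$ | $d_{\rm eq}$ | logarithmic |
| pointwise or uniform | speed bounded below, $\beta>1$ | random start, time $\tau$ and one random time | $d_\star$ | logarithmic |

For example, let $d=3$ and $\beta=2$. The exponent is $4/9$ for estimating $f$ in [SS24] and $4/7$ for ordinary regression. It is $12/19$ in the third row and $2/3$ in the second and fourth.

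The third row requires the most work. For the lower bound, we use aliasing to hide a thin perturbation along a random smooth curve. This adapts the unpredictable paths of [BPP98] and their use for detection in [ACHZ08].

For the upper bound, we adapt to an unknown curved direction of smoothness. Structural adaptation as in [JLT09] uses commuting convolution operators, but averages along two flows do not commute. We construct a kernel that is valid for two vector fields at once. It combines alternating sums over closed paths [MO83] with the rank argument of the orbit theorem [Sus73]. The resulting pairwise estimates are aggregated in the manner of [CL04, JN20].

**Overview.** Section 2 defines the model. Sections 3 and 4 state the results for the integrated and the pointwise error, with sketches of the proofs. Appendices A and B contain the analytical and statistical tools. Appendices C and D contain the full proofs.

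## 2 General Model

### 2.1 Model Definition

**Notation 2.1.**

(i) We write $|\cdot|$ for the Euclidean norm, $B(z,r)$ for open balls and $e_1,\dots,e_d$ for the unit vectors.

(ii) Let $\ell$ be the largest integer strictly below $\beta$. The norm $\|g\|_\beta$ is the sum of the sup-norms of $g,Dg,\dots,D^\ell g$ and the $(\beta-\ell)$-Hölder constant of $D^\ell g$.

(iii) The domain of interest is $\Omega:=[0,1]^d$. Set $\Omega^+:=[-1,2]^d$.

Fix $d\in\mathbb N$, $\beta\ge1$, $L,\tau,\sigma>0$ and $v\in(0,L/4]$. Let
$$\mathcal F:=\{f\colon\mathbb R^d\to\mathbb R^d\mid\|f\|_\beta\le L\}.$$
All noise variables are independent with law $\mathcal N(0,\sigma^2I_d)$.

Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters, including $k$ and $C_{\rm cvr}$ from Section 4. Estimators may use these parameters. All statistical statements are for $n\ge C$.

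**Definition 2.2 (Designs).**

(i) In a *sequential design*, each of $n$ pairs $(X_i,T_i)\in\mathbb R^d\times[0,\infty)$ is chosen using the earlier data and external randomness. Then $Y_i=U(f,X_i,T_i)+\varepsilon_i$ is observed.

(ii) In the *regular design*, $X_1,\dots,X_n$ are independent and uniform on $\Omega^+$, and $T_i=\tau$.

(iii) In the *irregular design*, each trajectory of the regular design is observed once more, at an independent time that is uniform on $[0,\tau]$.

A sequential design may repeat initial conditions. Thus it includes snake and stubble observation schemes, with trajectories of any length.

### 2.2 Target: The Propagator

We consider the loss $\|\hat\Psi-\Psi_f\|_{L^2(\Omega)}$, the pointwise loss, and the uniform loss away from equilibria,
$$\mathcal L_v(\hat\Psi,f):=\sup\{|\hat\Psi(x)-\Psi_f(x)| : x\in\Omega,\ |f(x)|\ge v\},$$
where $\sup\emptyset:=0$.

## 3 Integrated Error

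### 3.1 Model

**Definition 3.1 (Small slow set).** Let $\mathcal F_v$ consist of all $f\in\mathcal F$ such that
$$\operatorname{vol}\{x\in\Omega^+ : |f(x)|\le s\}\le(3s/v)^d\qquad\text{for all }s>0.$$

This class contains every $f\in\mathcal F$ with $|f|\ge v$ on $\Omega^+$. A continuously differentiable $f\in\mathcal F$ whose derivative is invertible at each zero in $\Omega^+$ belongs to $\mathcal F_v$ for some $v$.

### 3.2 Lower Bound

**Theorem 3.2.** For every sequential design and every estimator $\hat\Psi$,
$$\sup_{f\in\mathcal F_v}\mathbf E_f\|\hat\Psi-\Psi_f\|^2_{L^2(\Omega)}\ge c\,n^{-\frac{2\beta}{2\beta+d_\star}},\qquad
\sup_{f\in\mathcal F}\mathbf E_f\|\hat\Psi-\Psi_f\|^2_{L^2(\Omega)}\ge c\,n^{-\frac{2\beta}{2\beta+d}}.$$
If $d\ge2$, the first supremum is also at least

(a) $c\,(nT^2)^{-2\beta/(2\beta+d-1)}$, if all observation times are at most $T$ and $nT^2\ge1$;

(b) $c\,m^{-2\beta/(d-1)}$, if all initial conditions belong to a fixed set of $m$ points.

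**Remark 3.3.**

(i) **Exponent.** We have $d_\star=\max\{d-1,\ d\beta/(\beta+1)\}$. The first entry saves one dimension. The second gives the regression rate for smoothness $\beta+1$. The ODE yields the smaller of these two gains, with a change of regime at $\beta=d-1$.

(ii) **Snake and Stubble.** The balanced schemes of [SS24] have $T\asymp n^{-1/(2\beta+2+d)}$ or $m\asymp n^{(d-1)/(2\beta+2+d)}$. By (a) and (b), for $d\ge2$ both forecast at a polynomially worse rate than ordinary regression in the regular design.

*Proof sketch.* We perturb a constant flow either by small pulses or by changing the speed in long thin tubes. In both cases the displacement stays small for all times. Pulses in a very slow constant flow give the bound for $\mathcal F$. See Appendix C.1.

### 3.3 Upper Bound

Let $N(\epsilon)$ be the $\epsilon$-covering number of $\{\Psi_f:f\in\mathcal F_v\}$ in the sup-norm on $\Omega$.

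**Theorem 3.4.** If $\beta\ne d-1$, then $\log N(\epsilon)\le C\epsilon^{-d_\star/\beta}$ for $\epsilon\le1/2$. In the regular design, there is an estimator with
$$\sup_{f\in\mathcal F_v}\mathbf E_f\|\hat\Psi-\Psi_f\|^2_{L^2(\Omega)}\le C\,n^{-\frac{2\beta}{2\beta+d_\star}}.$$
If $\beta=d-1$, these bounds hold with the additional factors $\log^2(1/\epsilon)$ and $(\log n)^{4/3}$, respectively. Over $\mathcal F$, the rate $n^{-2\beta/(2\beta+d)}$ is attained in the regular design.

**Remark 3.5.**

(i) **Minimax Optimality.** By Theorem 3.2, neither adaptive experiments nor long trajectories improve these exponents.

(ii) **Identifiability.** The estimator is the propagator of a model function fitted by least squares over a finite net. The fitted function need not be close to $f$. We make no claim of computational efficiency.

*Proof sketch.* We parametrize trajectories by time and by a point of a transversal hyperplane. The parametrization and its time derivative are both $\beta$-smooth, which reduces the entropy. Rescaling handles the slow regions. See Appendix C.2.

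## 4 Pointwise Error

### 4.1 Model

The lower bounds hold for the following *stubble designs*. There are $n$ independent, possibly deterministic, initial conditions $X_j\in\Omega^+$. Each trajectory is observed at a fixed number $k$ of times $T_{j,1},\dots,T_{j,k}\ge0$. The vectors of times are independent, identically distributed and independent of the initial conditions.

**Assumption 4.1.**

- **Cover:** $\sum_j\mathbf P(X_j\in B(z,r))\le C_{\rm cvr}\,nr^d$ for all $z\in\mathbb R^d$ and $r\ge n^{-1/d}$.
- **EquidistantTime:** All observation times are integer multiples of $\tau$.

Regular grids and uniformly random initial conditions fulfill Cover. The regular design fulfills both conditions.

### 4.2 Lower Bound

**Theorem 4.2.** Consider a stubble design that fulfills Cover, and let $x_0\in\Omega$. For every estimator,
$$\sup_{f\in\mathcal F,\ \inf|f|\ge v}\mathbf P_f\Big(|\hat\Psi(x_0)-\Psi_f(x_0)|\ge c\,n^{-\frac{\beta}{2\beta+D}}\Big)\ge\frac14$$
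holds with $D=d_\star$. Under EquidistantTime, it holds with $D=d_{\rm eq}$.

*Proof sketch.* We change the speed by $h^\beta$ in a tube of radius $h$ through $x_0$. The tube can be bent along a periodic curve without changing any observation that starts outside it. A $(\beta+1)$-smooth curve can move sideways by $h$ within the length $\lambda=h^{1/(\beta+1)}$. For a suitable random curve, two independent tubes overlap only over a length of order $\lambda$. The perturbation is therefore undetectable as long as $nh^{2\beta}h^{d-1}\lambda\le c$. See Appendix D.1.

### 4.3 Upper Bound

**Theorem 4.3.** There is an estimator with
$$\sup_{f\in\mathcal F}\mathbf E_f\,\mathcal L_v(\hat\Psi,f)^2\le C(\log n)^3\,n^{-\frac{2\beta}{2\beta+D}}$$
in each of the following cases:

(i) the design is regular, $\beta\ge1$, and $D=d_{\rm eq}$;

(ii) the design is irregular, $\beta>1$, and $D=d_\star$.

*Proof sketch.* The detail of $\Psi_f$ at scale $h$ changes by only $O(h^\beta)$ per unit of time along a trajectory. It can therefore be averaged along the flow. In (ii), we estimate the trajectory and refine it in finitely many rounds. In (i), we list the possible Taylor polynomials of $f$. For each pair, we construct an estimate that is accurate if either member is correct. A min–max over the pairs is then accurate. See Appendices D.2–D.4.

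### 4.4 Combined Bounds

Theorems 4.2 and 4.3 give the following result.

**Corollary 4.4.** Let $1<\beta<d$ and $x_0\in\Omega$. Consider the minimax mean squared error at $x_0$ over $\{f\in\mathcal F:|f(x_0)|\ge v\}$. In the irregular design, it is smaller by a power of $n$ than in any stubble design that fulfills Cover and EquidistantTime.

**Remark 4.5.**

(i) **Integrated and Pointwise Error.** In the regular design, these two errors have different exponents for all $1\le\beta<d$. This is possible because the worst model function depends on $x_0$.

(ii) **Open Cases.** We do not determine the exact logarithmic factors. For $\beta=1$ and $d\ge2$, we do not determine the pointwise exponent in the irregular design.

## A Analytical Results

### A.1 Smoothness

We use the standard bounds for Hölder norms of products and compositions. We also use the following consequence of the mean value theorem. If $h\le C$ and $\sup|D^jg|\le ah^{\beta-j}$ for $0\le j\le\ell+1$, then
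$$\|g\|_\beta\le Ca.\tag{A.1}$$
Write $\varphi_t:=U(f,\cdot,t)$.

**Lemma A.1.** Let $f\in\mathcal F$ and $|t|\le C$. Then $\|\varphi_t-\mathrm{id}\|_\beta\le C$ and $\|f\circ\varphi_t\|_\beta\le C$. On bounded time intervals, $t\mapsto\varphi_t(x)-x$ has $(\beta+1)$-Hölder norm at most $C$.

*Proof.* By Grönwall's inequality, $\varphi_t$ is $e^{L|t|}$-Lipschitz. For $1\le j\le\ell$, the derivative $D^j\varphi_t$ solves a linear equation with coefficient $Df\circ\varphi_t$. Its inhomogeneity is a polynomial in $D^if\circ\varphi_t$, $i\le j$, and in lower derivatives of $\varphi_t$. By induction, these are bounded and $(\beta-\ell)$-Hölder in $x$. Grönwall's inequality, applied to $D^j\varphi_t$ and to its differences, gives the first bound. The others follow by composition and from $\partial_t\varphi_t=f\circ\varphi_t$. ∎

### A.2 Details along the Flow

Fix a smooth kernel $K$ supported in $B(0,1)$, with integral one and vanishing moments of orders $1,\dots,2\ell$. Set $K_h:=h^{-d}K(\cdot/h)$ and $\Delta_h:=K_h-K_{2h}$. Then $\Delta_h$ annihilates polynomials of degree at most $2\ell$.

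Call $A\colon\Omega^+\to\mathbb R$ *adapted to* $f$ if $\nabla A\cdot f=G$ almost everywhere, where $A$ and $G$ have $\beta$-Hölder norm at most $C$ on $\Omega^+$. Differentiating $\Psi_f\circ\varphi_t=\varphi_t\circ\Psi_f$ at $t=0$ gives $D\Psi_f\,f=f\circ\Psi_f$ almost everywhere. By Lemma A.1, the components of $\Psi_f$ are adapted to $f$.

**Lemma A.2.** Let $A$ be adapted to $f$, and set $A_h:=\Delta_h*A$. If $B(x,2h)\subseteq\Omega^+$, then
$$|A-K_h*A|(x)\le Ch^\beta,\qquad|\nabla A_h(x)|\le Ch^{\beta-1},\qquad|\nabla A_h(x)\cdot f(x)|\le Ch^\beta.$$

*Proof.* The first two bounds follow by subtracting the Taylor polynomial of $A$ at $x$. The third is a commutator estimate of the type used in [DL89]. We have
$$\nabla A_h(x)\cdot f(x)=\int\Delta_h(x-y)\big[G(y)+\nabla A(y)\cdot(f(x)-f(y))\big]\,dy.$$
If $\beta=1$, the bracket is $G(x)+O(h)$ on $B(x,2h)$.

Let $\beta>1$. On this ball, $\nabla A$ is a polynomial of degree $\ell-1$ up to $O(h^{\beta-1})$. The factor $f(x)-f(y)$ is $O(h)$. Both this factor and $G$ are polynomials of degree $\ell$ up to $O(h^\beta)$. Hence the bracket is a polynomial of degree at most $2\ell$ up to $O(h^\beta)$, and the polynomial is annihilated. ∎

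### A.3 One Kernel for Two Vector Fields

**Lemma A.3.** Let $p,q$ be polynomial vector fields in $x-x_0$ of degree at most $\ell$. Assume that their coefficients are bounded by a fixed constant and that $|p(x_0)|,|q(x_0)|\ge v/4$. For $0<\lambda\le c$, there is a signed measure $\nu_{p,q}$ on $B:=B(x_0,C\lambda)$ with
$$|\nu_{p,q}|(\mathbb R^d)\le C,\qquad|\nu_{p,q}|(B(z,\rho))\le C\rho/\lambda\quad\text{for all }z,\rho,\tag{A.2}$$
such that every continuously differentiable $w$ satisfies
$$\Big|w(x_0)-\int w\,d\nu_{p,q}\Big|\le C\lambda\min\Big(\sup_B|\nabla w\cdot p|,\ \sup_B|\nabla w\cdot q|\Big)+C\lambda^{\beta+1}\sup_B|\nabla w|.\tag{A.3}$$

*Proof.* **(a) An identity between words.** Consider the real algebra of polynomials in two noncommuting letters $\mathsf X,\mathsf Y$, modulo all monomials of degree above $\ell+1$. It has finite dimension. For even $N$ and $t\in\mathbb R^N$, set
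$$W_N(t):=e^{t_1\mathsf X}e^{t_2\mathsf Y}\cdots e^{t_{N-1}\mathsf X}e^{t_N\mathsf Y}.$$
Choose $N$ and $t^*$ to maximize the rank of $DW_N(t^*)$, and write $W:=W_N$. This choice depends only on $\ell$. The rank is constant near $t^*$.

The image of $DW_{N+2}(0,0,t)$ contains the image of $DW(t)$ and the element $\mathsf YW(t)$. By maximality, $\mathsf YW(t)$ lies in the image of $DW(t)$ for $t$ near $t^*$. As the rank is constant, the pseudoinverse of $DW(t)$ is smooth in $t$. It yields a smooth vector field $\zeta$ with $DW(t)\zeta(t)=\mathsf YW(t)$.

Let $t'=t'(t,a)$ be obtained from $t$ by following $\zeta$ for time $-a$. Along this curve, $W$ solves a linear differential equation, which gives
$$W(t)=e^{a\mathsf Y}W(t').\tag{A.4}$$
Let $(t,a)$ be uniform on a small fixed box around $(t^*,0)$. The map $(t,a)\mapsto(t',a)$ is a diffeomorphism near this box. So $(t',a)$ also has bounded support and bounded density.

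**(b) Two paths.** Starting at $x_0$, follow $p,q,\dots,p,q$ for the times $\lambda t_1,\dots,\lambda t_N$. Call the successive endpoints $x_1,\dots,x_N$.

For the second path, follow $q$ from $x_0$ for time $\lambda a$ to a point $y_0$. Then follow $p,q,\dots,p,q$ for the times $\lambda t'_1,\dots,\lambda t'_N$, with endpoints $y_1,\dots,y_N$. Both paths stay in $B$.

The Taylor polynomial of $x_N$ in $\lambda$ of degree $\ell+1$ is obtained by substituting $\mathsf X=\lambda p\cdot\nabla$ and $\mathsf Y=\lambda q\cdot\nabla$ in $W(t)$ and applying the result to the coordinate functions at $x_0$. The same holds for $y_N$ with $e^{a\mathsf Y}W(t')$. By (A.4),
$$|x_N-y_N|\le C\lambda^{\ell+2}\le C\lambda^{\beta+1}.$$

**(c) The measure.** Set
$$S:=\sum_{i=0}^{N-1}(-1)^i\big(w(x_i)-w(y_i)\big).$$
Define $\nu_{p,q}$ by $\int w\,d\nu_{p,q}=w(x_0)-\mathbf ES$. It is a signed sum of the laws of $x_1,\dots,x_{N-1},y_0,\dots,y_{N-1}$.

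Group the terms of $S$ into the pairs $(x_{2i},x_{2i+1})$ and $(y_{2i},y_{2i+1})$. Each pair has opposite signs and is joined by an arc of $p$. Thus $|S|\le C\lambda\sup_B|\nabla w\cdot p|$.

Alternatively, use the pairs $(x_0,y_0)$ and $(x_{N-1},y_{N-1})$, together with $(x_{2i-1},x_{2i})$ and $(y_{2i-1},y_{2i})$ for $1\le i<N/2$. These also have opposite signs. They are joined by arcs of $q$, apart from the gap between $x_N$ and $y_N$. This gives the other bound in (A.3).

**(d) Spread.** Each point that enters $\nu_{p,q}$ ends an arc whose duration is $\lambda$ times one coordinate of $(t,a)$ or $(t',a)$. The start of the arc does not depend on that coordinate. On $B$, each of $p,q$ has a component of size at least $v/8$ in a fixed direction. So, with the other coordinates fixed, the endpoint lies in $B(z,\rho)$ only for a set of values of length at most $C\rho/\lambda$. Bounded density and bounded support give (A.2). ∎

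## B Lower Bounds in General

### B.1 Reduction Scheme

The next two lemmas are versions of the methods of Assouad and Le Cam; see [Tsy09, Chapter 2]. For $\theta\in\{0,1\}^M$, let $\theta^a$ be $\theta$ with coordinate $a$ flipped.

**Lemma B.1.** Consider a sequential design, model functions $f_\theta$, and disjoint sets $E_1,\dots,E_M\subseteq\Omega$. Assume that, for all $\theta$, all $a$, and all $(x,t)$ that the design can use,
$$\sum_{a'=1}^M|U(f_\theta,x,t)-U(f_{\theta^{a'}},x,t)|^2\le\frac{\sigma^2M}{n},\qquad\int_{E_a}|\Psi_{f_\theta}-\Psi_{f_{\theta^a}}|^2\ge\frac{s^2}M.$$
Then every estimator has $\max_\theta\mathbf E_\theta\|\hat\Psi-\Psi_{f_\theta}\|_{L^2(\Omega)}^2\ge s^2/8$.

*Proof.* By the chain rule,
$$\mathrm{KL}(\mathbf P_\theta,\mathbf P_{\theta^a})=\frac1{2\sigma^2}\sum_i\mathbf E_\theta|U(f_\theta,X_i,T_i)-U(f_{\theta^a},X_i,T_i)|^2.$$
The sum over $a$ is at most $M/2$. By the inequalities of Pinsker and Jensen, the average over $a$ of $\mathrm{TV}(\mathbf P_\theta,\mathbf P_{\theta^a})$ is at most $1/2$.

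The risks on $E_a$ under $\theta$ and $\theta^a$ add up to at least $\frac{s^2}{2M}(1-\mathrm{TV}(\mathbf P_\theta,\mathbf P_{\theta^a}))$. Sum over $a$ and average over $\theta$. ∎

**Lemma B.2.** Let $\mathbf Q$ be a mixture of laws $\mathbf P_f$, all with $|\Psi_f(x_0)-\Psi_{f_0}(x_0)|\ge2s$. Assume $\mathrm{KL}(\mathbf P_{f_0},\mathbf Q)\le1/2$ or $\chi^2(\mathbf Q,\mathbf P_{f_0})\le1$. Then, under $f_0$ or one of these $f$, the error of any given estimator at $x_0$ is at least $s$ with probability at least $1/4$.

*Proof.* In both cases, the total variation distance is at most $1/2$. So the event $E=\{|\hat\Psi(x_0)-\Psi_{f_0}(x_0)|\ge s\}$ satisfies $\mathbf P_{f_0}(E)+\mathbf Q(E^c)\ge1/2$. ∎

### B.2 Construction of Hypotheses

As in [SS24, Theorem 3.6], we conjugate a constant flow. Let $\eta\colon\mathbb R^d\to\mathbb R$ be smooth with $|\nabla\eta|\le1/2$. Then $\chi:=\mathrm{id}+\eta e_1$ is a diffeomorphism with $2$-Lipschitz inverse. For a speed $s>0$,
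$$f=\frac{s\,e_1}{1+\partial_1\eta}\qquad\text{has the flow}\qquad U(f,x,t)=\chi^{-1}(\chi(x)+ste_1).\tag{B.1}$$

Set $b:=L/2$, and let $\kappa>0$ be a small constant. In any dimension, $\omega$ denotes a smooth $[0,1]$-valued function with compact support in $B(0,1)$ that equals one on the closure of $B(0,1/2)$.

**Pulses.** Take disjoint balls $B_a=B(z_a,r)$ with $r$ small. Let $s=b$ or $s=4r/\tau\le b$. Set
$$\delta:=\kappa r^{\beta+1}/s,\qquad\eta_\theta(x):=\delta\sum_a\theta_a\,\omega\big((x-z_a)/r\big),$$
and define $\chi_\theta,f_\theta$ by (B.1). In both cases $\delta/r\le C\kappa$, and (A.1) gives $\|f_\theta-se_1\|_\beta\le C\kappa$.

The map $\chi_\theta$ preserves each ball, fixes all other points, and moves no point by more than $\delta$. Hence
$$|U(f_\theta,x,t)-U(f_{\theta^a},x,t)|\le2\delta\,\mathbb 1_{B_a}(x)+\delta\,\mathbb 1_{B_a}(\chi_\theta(x)+ste_1).\tag{B.2}$$
If $B_a+s\tau e_1$ meets none of the balls, then
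$$\Psi_{f_\theta}(x)=x+(s\tau+\eta_\theta(x))e_1\qquad\text{for }x\in B_a.\tag{B.3}$$

**Tubes.** Let $d\ge2$ and write $x=(x_1,x')$. Take disjoint balls $B(z_a,h)\subseteq\mathbb R^{d-1}$ with $h\le1$. Let $s=b$ and set
$$\delta:=\kappa h^\beta,\qquad g_\theta(x'):=\sum_a\theta_a\,\omega\big((x'-z_a)/h\big),\qquad\eta_\theta(x):=\delta\tanh(x_1)\,g_\theta(x').$$
Again $\|f_\theta-be_1\|_\beta\le C\kappa$. Let $u$ be the first coordinate of $U(f_\theta,x,t)$. By (B.1),
$$U(f_\theta,x,t)=x+(bt-\varrho)e_1,\qquad\varrho=\delta g_\theta(x')(\tanh u-\tanh x_1).$$
Since $bt/2\le u-x_1\le2bt$ for $t\ge0$, we obtain
$$0\le\varrho\le C\delta g_\theta(x')\min(1,t),\qquad\text{and}\qquad\varrho\ge c\,\delta g_\theta(x')\ \text{ if }t=\tau,\ |x_1|\le1.\tag{B.4}$$
Each trajectory depends on at most one coordinate of $\theta$.

The constants in (B.2)–(B.4) do not depend on $\kappa$. For small $\kappa$, all these functions belong to $\mathcal F$. Those with $s=b$ satisfy $|f_\theta|\ge L/4\ge v$ and therefore belong to $\mathcal F_v$.

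## C Proofs for Section 3

### C.1 Lower Bound

*Proof of Theorem 3.2.* We apply Lemma B.1, each time with $\kappa$ sufficiently small.

**(a) Pulses.** Take all $z_a\in8r\mathbb Z^d$ with $B_a\subseteq\Omega$, so that $M\asymp r^{-d}$. Set $E_a=B_a$. If $s\tau\in4r+8r\mathbb Z$, then (B.3) applies, and the squared separation on $E_a$ is at least $c\delta^2/M$. By (B.2), the sum in Lemma B.1 is at most $C\delta^2$. So the risk is at least $c\delta^2$ whenever $n\delta^2\le cr^{-d}$.

For $s=b$, choose an admissible $r\asymp n^{-1/(2\beta+2+d)}$. This gives the bound $c\,n^{-2(\beta+1)/(2\beta+2+d)}$ over $\mathcal F_v$.

For $s=4r/\tau$, we have $\delta=\kappa\tau r^\beta/4$. The choice $r=n^{-1/(2\beta+d)}$ gives the claim for $\mathcal F$.

**(b) Tubes.** Let $d\ge2$. Place $M\asymp h^{-(d-1)}$ disjoint balls in $[0,1]^{d-1}$ and set $E_a=[0,1]\times B(z_a,h)$. By (B.4), the risk is at least $c\delta^2$ whenever $n\delta^2\le ch^{-(d-1)}$. This gives $c\,n^{-2\beta/(2\beta+d-1)}$. Together with the pulse bound, it proves the claim for $\mathcal F_v$. For $d=1$, the pulse bound alone suffices.

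**(c) Restricted designs.** If all times are at most $T$, then (B.4) allows us to replace $n$ by $nT^2$ in the tube bound.

If there are only $m$ possible initial conditions, choose $h\asymp m^{-1/(d-1)}$ with $M\ge2m$. Discard every tube that contains one of these points. At least $M/2$ tubes remain, and the sum in Lemma B.1 is zero. ∎

### C.2 Upper Bound

We use the following bound from [KT59]. On a fixed cube in $\mathbb R^m$, an $\alpha$-Hölder ball of radius $R$ has logarithmic $\epsilon$-covering number at most $C(R/\epsilon)^{m/\alpha}$ in the sup-norm. We call logarithmic covering numbers *costs*.

*Proof of Theorem 3.4.* Set $\alpha:=d_\star/\beta=\max\{(d-1)/\beta,\ d/(\beta+1)\}$. In (a)–(c), costs are to be multiplied by $\log^2(1/\epsilon)$ if $\beta=d-1$.

**(a) A linear class.** Let $\mathcal W$ consist of the functions $W(t,y)$ on $[-1-\tau,1+\tau]\times\mathbb R^{d-1}$ that vanish for $|y|\ge2$ and satisfy
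$$\|W(t,\cdot)\|_\beta+\|\partial_tW(t,\cdot)\|_\beta+\|W(\cdot,y)\|_{\beta+1}\le C\qquad\text{for all }t,y.$$
We claim that covering $\mathcal W$ to accuracy $\epsilon$ costs at most $C\epsilon^{-\alpha}$. For $d=1$, this is the cited bound.

For $d\ge2$, expand in $y$ using compactly supported wavelets that annihilate polynomials of degree $\ell$ [Dau92], normalized in the sup-norm. Level $j\ge0$ has at most $C2^{j(d-1)}$ relevant wavelets, whose supports have bounded overlap. Each coefficient $w(t)$ satisfies
$$\sup|w|+\sup|w'|\le C2^{-j\beta},\qquad\|w\|_{\beta+1}\le C.$$
Dropping the levels above $J$, where $2^{-J\beta}\asymp\epsilon$, causes an error of at most $C\epsilon$. Approximating level $j$ to accuracy $\epsilon/m_j$, with $m_j\ge1$, costs at most $Cm_jH_j$, where
$$H_j:=2^{j(d-1)}\min\{2^{-j\beta}/\epsilon,\ \epsilon^{-1/(\beta+1)}\}.$$

If $\beta>d-1$, then $H_j$ peaks where $2^{-j}\asymp\epsilon^{1/(\beta+1)}$. If $\beta<d-1$, it peaks at $j=J$. In both cases, the peak value is of order $\epsilon^{-\alpha}$, and $H_j$ decays geometrically away from the peak index $j^*$. The choice $m_j=(1+|j-j^*|)^2$ proves the claim. If $\beta=d-1$, then $H_j\le1/\epsilon$, and we take $m_j=J+1$.

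**(b) One ball.** Fix $z\in\Omega$ and $\rho\in[\epsilon,L]$. Consider all $f\in\mathcal F$ with $\rho\le|f(z)|\le5\rho$, and set $\tilde f(x):=f(z+\rho x)/\rho$. These functions are $L$-Lipschitz and satisfy $1\le|\tilde f(0)|\le5$. Their $\beta$-Hölder norms on bounded sets are uniformly bounded.

Some coordinate $i$ has $|\tilde f_i(0)|\ge d^{-1/2}$. We treat the $d$ possibilities separately. For $y$ in the hyperplane $\{y_i=0\}$, set $\Phi_f(t,y):=U(\tilde f,y,t)$. On a fixed ball around $0$, the component $\tilde f_i$ is bounded away from zero. Hence there is a constant $c_0$ such that each point of $B(0,c_0)$ equals $\Phi_f(t,y)$ for some $|t|,|y|\le1$.

Trajectories of $\tilde f$ that start in a bounded set stay bounded for bounded times. So Lemma A.1 applies after cutting off $\tilde f$. It shows that the components of $\Phi_f$, multiplied by a fixed cutoff in $y$ that equals one for $|y|\le1$, lie in $\mathcal W$.

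Suppose that $|\Phi_f-\Phi_g|\le\epsilon/\rho$ for $|t|\le1+\tau$ and $|y|\le1$. At $x=\Phi_f(t,y)\in B(0,c_0)$, we get
$$|\Psi_{\tilde f}(x)-\Psi_{\tilde g}(x)|\le|\Phi_f-\Phi_g|(t+\tau,y)+e^{L\tau}|\Phi_f-\Phi_g|(t,y)\le C\epsilon/\rho.$$
Scaling back, covering these propagators on $B(z,c_0\rho)$ to accuracy $C\epsilon$ costs at most $C(\rho/\epsilon)^\alpha$.

**(c) All balls.** Set $c_1:=\min(c_0,1/L)$. For each $\rho=2^{-j}L\ge\epsilon$, $j\ge0$, fix a maximal $c_1\rho$-separated subset of $\Omega$. Call one of its points $z$ *active* if $\rho\le|f(z)|\le5\rho$.

The balls $B(z,c_1\rho/2)$ around the active points are disjoint subsets of $\{x\in\Omega^+:|f(x)|\le6\rho\}$. For $f\in\mathcal F_v$, there are therefore at most $C$ active points for each $\rho$. Listing them costs at most $C\log(1/\epsilon)$.

Let $x\in\Omega$ with $|f(x)|\ge4\epsilon$. Choose $\rho$ with $2\rho\le|f(x)|<4\rho$. The point of the separated set nearest to $x$ is then active, and its ball from (b) contains $x$. At all other points of $\Omega$, Grönwall's inequality gives $|\Psi_f(x)-x|\le C\epsilon$.

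So the active points and the local approximations determine $\Psi_f$ on $\Omega$ up to $C\epsilon$. The total cost is at most
$$C\sum_\rho\big((\rho/\epsilon)^\alpha+\log(1/\epsilon)\big)\le C\epsilon^{-\alpha}.$$

**(d) Least squares.** Let $\mathcal G$ be a finite $\epsilon$-net consisting of propagators. Let $\hat\Psi$ minimize $\sum_i\mathbb 1_\Omega(X_i)|Y_i-G(X_i)|^2$ over $G\in\mathcal G$. Let $S(G)$ be this sum minus its value at $\Psi_f$.

Integrating over the noise, and using $|G-\Psi_f|\le2L\tau$, gives
$$\mathbf Ee^{-S(G)/(4\sigma^2)}=\Big(\mathbf Ee^{-\mathbb 1_\Omega(X_1)|G-\Psi_f|^2(X_1)/(8\sigma^2)}\Big)^n\le e^{-cn\|G-\Psi_f\|^2_{L^2(\Omega)}}.$$
Thus $\mathbf E\exp\big(cn\|\hat\Psi-\Psi_f\|^2_{L^2(\Omega)}-S(\hat\Psi)/(4\sigma^2)\big)\le\#\mathcal G$. Moreover, $\mathbf ES(\hat\Psi)\le\min_G\mathbf ES(G)\le n\epsilon^2$. Jensen's inequality yields
$$\mathbf E\|\hat\Psi-\Psi_f\|_{L^2(\Omega)}^2\le C\big(\epsilon^2+n^{-1}\log\#\mathcal G\big).$$
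Choose $\epsilon=n^{-1/(2+\alpha)}$, or $\epsilon=(n^{-1}\log^2n)^{1/3}$ if $\beta=d-1$. For the full class $\mathcal F$, Lemma A.1 gives a net of cost $C\epsilon^{-d/\beta}$, and the same argument applies. ∎

## D Proofs for Section 4

### D.1 Lower Bound

Set $P:=b\tau$. We first construct the random curve.

**Lemma D.1.** Let $\lambda=2^{-J}P$ with an integer $J\ge2$, and let $h=\kappa\lambda^{\beta+1}$. There is a random smooth $P$-periodic function $\gamma\colon\mathbb R\to\mathbb R$ with $\gamma(0)=0$ and $\|\gamma\|_{\beta+1}\le C\kappa$ that has the following property. If $\tilde\gamma$ is an independent copy and
$$Z:=\operatorname{vol}\{s\in[0,P]:|\gamma(s)-\tilde\gamma(s)|\le4h\},$$
then $\mathbf E\exp(c_2Z/\lambda)\le2$ for an absolute constant $c_2>0$.

*Proof.* **(a) Construction.** Set $\lambda_j:=2^j\lambda$. Let $\xi_{j,i}$ be independent and uniform on $[-1,1]$. On $[0,P]$, define
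$$\gamma(s):=h\sum_{j=0}^{J-1}2^{3j/2}\sum_{i=1}^{P/\lambda_j-1}\xi_{j,i}\,\omega(s/\lambda_j-i).$$
This function vanishes near $0$ and $P$, and we extend it periodically. Level $j$ has $(\beta+1)$-Hölder norm at most
$$Ch\,2^{3j/2}\lambda_j^{-(\beta+1)}=C\kappa\,2^{j(1/2-\beta)},$$
which is summable because $\beta\ge1$.

**(b) One step.** Condition on $\tilde\gamma$. Let $0\le s'<s\le P/2$ with $s-s'\ge2\lambda$. Choose $j$ with $2\lambda_j\le s-s'<4\lambda_j$, and let $i$ be an integer nearest to $s/\lambda_j$.

The bump with index $(j,i)$ equals one at $s$, and its support lies in $(s',P)$. So it occurs in the sum, and $\gamma$ on $[0,s']$ does not depend on $\xi_{j,i}$. Given all other coefficients, the probability of $|\gamma(s)-\tilde\gamma(s)|\le4h$ is at most $\min(1,4\cdot2^{-3j/2})$. This is at most $\pi(s-s')$, where
$$\pi(u):=\min\{1,\ 32(u/\lambda)^{-3/2}\}.$$
For $s-s'<2\lambda$, we have $\pi(s-s')=1$, so the bound is trivial.

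**(c) Moments.** We have $\int_0^\infty\pi=C_0\lambda$ for an absolute constant $C_0$. Let $Z_1$ be the contribution of $[0,P/2]$ to $Z$. Applying (b) successively from right to left gives
$$\mathbf EZ_1^m\le m!\int_{0=s_0<s_1<\dots<s_m}\ \prod_{i=1}^m\pi(s_i-s_{i-1})\,ds_1\cdots ds_m=m!\,(C_0\lambda)^m.$$
Hence $\mathbf E\exp(Z_1/(2C_0\lambda))\le2$. The mirrored argument gives the same bound for $Z-Z_1$. The Cauchy–Schwarz inequality proves the claim with $c_2=1/(4C_0)$. ∎

*Proof of Theorem 4.2.* Translate the coordinates so that $x_0=0$. All initial conditions then lie in $[-2,2]^d$. The null hypothesis is $f_0=be_1$. Throughout, $\kappa$ is sufficiently small.

**(a) General times.** Use a single pulse centered at $0$, with $s=b$ and $r=n^{-1/(2\beta+2+d)}$. By (B.3), it changes $\Psi(0)$ by $\delta=\kappa r^{\beta+1}/b$. By (B.2) with $\theta=0$, an observation is affected only if $X_j$ or $X_j+bT_{j,i}e_1$ lies in $B(0,r)$. The times have a common law and are independent of the initial conditions. So Cover bounds the Kullback–Leibler divergence by $Cnr^d\delta^2\le1/2$.

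If $d\ge2$, also use a single tube centered at $0$, with $h=n^{-1/(2\beta+d-1)}$ and $\delta=\kappa h^\beta$. By (B.4), it changes $\Psi(0)$ by at least $c\delta$. Its intersection with $[-2,2]^d$ is covered by $C/h$ balls of radius $2h$. So the divergence is at most $Cnh^{d-1}\delta^2\le1/2$.

Lemma B.2 gives the claim for $D=d_\star$. If $d=1$, then $d_{\rm eq}=d_\star$, and we are done.

**(b) Bending the tube.** Let $d\ge2$ and assume EquidistantTime. Choose $\lambda=2^{-J}P$ with
$$\lambda\asymp n^{-1/((\beta+1)(2\beta+d-1)+1)}.$$
Set $h=\kappa\lambda^{\beta+1}$ and $\delta=\kappa h^\beta$. Let $f_1$ be the model function with a single tube of radius $h$ centered at $0$.

For $\gamma$ from Lemma D.1, set $\Gamma(x):=x-\gamma(x_1)e_2$ and
$$f_\gamma(x):=|f_1(\Gamma(x))|\,\big(e_1+\gamma'(x_1)e_2\big).$$
Here $|f_1|$ is the first component of $f_1$. The flow of $f_\gamma$ is $\Gamma^{-1}(U(f_1,\Gamma(x),t))$. The product and composition bounds give $\|f_\gamma-be_1\|_\beta\le C\kappa$. Thus $f_\gamma\in\mathcal F$ and $|f_\gamma|\ge v$. We may also assume $|\gamma'|\le1$.

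Let $\mathcal T_\gamma$ be the preimage under $\Gamma$ of the tube $\{|x'|<h\}$. Let $t$ be a multiple of $\tau$, so that $bt$ is a period of $\gamma$. With $\varrho$ from (B.4) evaluated at $\Gamma(x)$,
$$R_\gamma(x,t):=U(f_\gamma,x,t)-x-bte_1=-\varrho e_1+\big(\gamma(x_1-\varrho)-\gamma(x_1)\big)e_2.$$
Since $\gamma(0)=0$, it follows that
$$|R_\gamma(x,t)|\le C\delta\,\mathbb 1_{\mathcal T_\gamma}(x),\qquad|R_\gamma(0,\tau)|\ge c\delta.\tag{D.1}$$

**(c) The mixture.** Let $\mathbf Q$ be the average of $\mathbf P_{f_\gamma}$ over $\gamma$. The Gaussian likelihood and (D.1) give
$$\begin{aligned}1+\chi^2(\mathbf Q,\mathbf P_{f_0})&=\mathbf E_{\gamma,\tilde\gamma}\prod_j\mathbf E\exp\Big(\sigma^{-2}\sum_{i\le k}R_\gamma(X_j,T_{j,i})\cdot R_{\tilde\gamma}(X_j,T_{j,i})\Big)\\&\le\mathbf E_{\gamma,\tilde\gamma}\exp\Big(C\delta^2\sum_j\mathbf P(X_j\in\mathcal T_\gamma\cap\mathcal T_{\tilde\gamma})\Big).\end{aligned}$$

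Cover the range $[-2,2]$ of $x_1$ by adjacent intervals of length $h$. If the two tubes meet over one of these intervals, then $|\gamma-\tilde\gamma|\le4h$ on all of it. By periodicity, there are at most $CZ/h$ such intervals. Over each of them, $\mathcal T_\gamma$ lies in a ball of radius $3h$. As $h\ge n^{-1/d}$ for large $n$, Cover yields
$$1+\chi^2(\mathbf Q,\mathbf P_{f_0})\le\mathbf E\exp(C\delta^2nh^{d-1}Z).$$

By the choice of $\lambda$, we have $C\delta^2nh^{d-1}\lambda\le C\kappa^{2\beta+d+1}\le c_2$. Lemma D.1 gives $\chi^2\le1$. By Lemma B.2 and (D.1), the error is at least of order
$$\delta\asymp n^{-\beta/(2\beta+d-\beta/(\beta+1))}$$
with probability at least $1/4$. Since $d_{\rm eq}=\max\{d-\beta/(\beta+1),\ d\beta/(\beta+1)\}$, this bound and the pulse bound from (a) prove the theorem. ∎

### D.2 Upper Bound – Common Steps

Let $A$ be adapted to $f$. Suppose that we have $n'\ge cn$ independent, identically distributed pairs $(X_i,Z_i)$, where $X_i$ is uniform on $\Omega^+$ and
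$$\mathbf E[Z_i\mid X_i]=A(X_i),\qquad\mathbf E[|Z_i|^m\mid X_i]\le C^mm!\quad\text{for all }m\in\mathbb N.$$
*With high probability* means with probability at least $1-n^{-a}$, where $a$ is a fixed constant that is large enough for the union bounds below.

Let $g$ be supported in $\Omega^+$, with $\int|g|\le C$ and $\sup|g|\le C/V$, where $nV\ge c\log n$. Then $\mathbf E|g(X_i)Z_i|^m\le C^mm!\,V^{1-m}$. By Bernstein's inequality, with high probability,
$$\Big|\frac{3^d}{n'}\sum_ig(X_i)Z_i-\int gA\Big|\le C\sqrt{\frac{\log n}{nV}}.\tag{D.2}$$

Let $n^{-1/2}\le\epsilon\le n^{-c}$ and $r:=\epsilon^{1/(\beta+1)}$. Let $\mathcal H$ consist of $r/2,r/4,\dots$, ending with the first value that is at most $\epsilon^{1/\beta}$. Then $\#\mathcal H\le C\log n$ and $\mathcal H\subseteq[\epsilon^{1/\beta}/2,\ r]$. For $x$ within distance $1/2$ of $\Omega$, Lemma A.2 gives
$$A(x)=K_r*A(x)+\sum_{h\in\mathcal H}A_h(x)+O(\epsilon).\tag{D.3}$$
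We estimate the first term by (D.2) with $g=K_r(x-\cdot)$ and $V=r^d=\epsilon^{d/(\beta+1)}$.

For the other terms, let $\nu$ be a signed measure supported within distance $1/2$ of $\Omega$. Assume $|\nu|(\mathbb R^d)\le C$ and $|\nu|(B(z,2h))\le Ch/\lambda$ for all $z$. Let $\hat A_h[\nu]$ be the estimator in (D.2) with $g=\int\Delta_h(y-\cdot)\,\nu(dy)$. This function satisfies the conditions with $V=\lambda h^{d-1}$. Thus, with high probability,
$$\Big|\hat A_h[\nu]-\int A_h\,d\nu\Big|\le C\sqrt{\frac{\log n}{n\lambda h^{d-1}}}.\tag{D.4}$$

It suffices to prove the following statement in both cases of Theorem 4.3.

> $(\ast)$ Let $x_0\in\Omega$ and $\epsilon_n:=(n^{-1}\log n)^{\beta/(2\beta+D)}$. There is an estimator of $\Psi_f(x_0)$ whose error is at most $C\epsilon_n\log n$ with probability at least $1-n^{-d-1}$, for all $f\in\mathcal F$ with $|f(x_0)|\ge v/2$.

Indeed, apply $(\ast)$ on the grid $\Omega\cap n^{-1}\mathbb Z^d$. At any $x\in\Omega$, use the estimate from the nearest grid point and project it onto the closed ball of radius $L\tau$ around $x$. Both $f$ and $\Psi_f$ are Lipschitz. Hence $\mathcal L_v\le C\epsilon_n\log n$ outside an event of probability $C/n$, and always $\mathcal L_v\le2L\tau$. This gives the stated risk bound.

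### D.3 Upper Bound – Regular Design

*Proof of Theorem 4.3 (i).* Let $A$ be a component of $\Psi_f$, and let $Z_i$ be the corresponding component of $Y_i$. Set $\epsilon=\epsilon_n$ with $D=d_{\rm eq}$. For $h\in\mathcal H$, choose
$$\lambda=\lambda(h):=\min\big\{\epsilon h^{-\beta},\ (\epsilon h^{1-\beta})^{1/(\beta+1)}\big\}.$$
These lengths tend to zero uniformly in $h$. They satisfy
$$\lambda h^\beta\le\epsilon,\qquad\lambda^{\beta+1}h^{\beta-1}\le\epsilon.\tag{D.5}$$

**(a) Estimator.** Let $\mathcal P$ be the set of polynomial vector fields $p$ in $x-x_0$ of degree at most $\ell$ with $|p(x_0)|\ge v/4$ and with coefficients in $n^{-1}\mathbb Z\cap[-C,C]$. Its size is polynomial in $n$. Rounding the Taylor polynomial of $f$ gives $p^*\in\mathcal P$ with
$$|p^*-f|\le C(\lambda^\beta+1/n)\qquad\text{on }B(x_0,C\lambda).$$
With the measures of Lemma A.3 for the length $\lambda(h)$, define
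$$\hat A_h(x_0):=\min_{p\in\mathcal P}\max_{q\in\mathcal P}\hat A_h[\nu_{p,q}].$$

**(b) Stochastic error.** The function $h\mapsto\lambda(h)h^{d-1}$ is a minimum of two power functions. So its minimum over $[\epsilon^{1/\beta}/2,\ r]$ is attained at an endpoint. The values at the endpoints are of order
$$\epsilon^{(d-1+1/(\beta+1))/\beta}\qquad\text{and}\qquad\epsilon^{d/(\beta+1)}.$$
Both are at least $\epsilon^{d_{\rm eq}/\beta}$. By (D.4) and a union bound, all $\hat A_h[\nu_{p,q}]$ are within $C\epsilon$ of their means, with the probability required in $(\ast)$. The same holds for the estimate of $K_r*A(x_0)$.

**(c) Bias.** As $1/n\le h$, Lemma A.2 gives
$$|\nabla A_h\cdot p^*|\le C(h^\beta+\lambda^\beta h^{\beta-1})\qquad\text{on }B(x_0,C\lambda).$$
By (A.3) and (D.5), we have $|A_h(x_0)-\int A_h\,d\nu_{p,q}|\le C\epsilon$ whenever $p=p^*$ or $q=p^*$.

**(d) Conclusion.** On the event from (b),
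$$A_h(x_0)-C\epsilon\le\min_p\hat A_h[\nu_{p,p^*}]\le\hat A_h(x_0)\le\max_q\hat A_h[\nu_{p^*,q}]\le A_h(x_0)+C\epsilon.$$
Summing in (D.3) proves $(\ast)$. ∎

### D.4 Upper Bound – Irregular Design

*Proof of Theorem 4.3 (ii).* Now $D=d_\star$ and $\beta>1$. Let $R$ be a number of rounds, depending only on $\beta$ and $d$, to be chosen in (c). Split the trajectories into $R+1$ groups of nearly equal size. Set
$$\rho:=\min\Big(\frac14,\frac v{8L}\Big),\qquad B_j:=B\Big(x_0,\ \rho\Big(1-\frac j{R+1}\Big)\Big),\qquad t_0:=\min\Big(\frac\tau2,\ \frac\rho{L(R+1)}\Big).$$
Then $\varphi_t(B_{j+1})\subseteq B_j$ for $0\le t\le t_0$ and $0\le j<R$. On $B_0$, the component of $f$ in the direction of $f(x_0)$ is at least $v/4$.

**(a) Averaging along an approximate trajectory.** Let $x\in B_1$, $\epsilon_n\le\epsilon\le n^{-c}$ and $r=\epsilon^{1/(\beta+1)}$. Suppose that we are given a measurable curve $\hat u$, independent of the data in use, with
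$$|\hat u(t)-\varphi_t(x)|\le r^2\qquad\text{for }0\le t\le t_0.$$
We claim that $A(x)$ can be estimated with error at most $C\epsilon\log n$, with high probability.

For $h\in\mathcal H$, set $\lambda:=\min(t_0,\epsilon h^{-\beta})$. Let $\nu$ be the law of $\hat u(t)$ for $t$ uniform on $[0,\lambda]$. We have $r^2\le\epsilon^{1/\beta}\le2h$, and the true trajectory spends time at most $Ch$ in any ball of radius $4h$. Hence $\nu(B(z,2h))\le Ch/\lambda$.

By Lemma A.2, the bias is
$$\Big|A_h(x)-\int A_h\,d\nu\Big|\le C(\lambda h^\beta+r^2h^{\beta-1})\le C\epsilon.$$
Comparing the endpoints of the range of $h$ as before gives
$$\lambda h^{d-1}\ge c\min\{\epsilon^{(d-1)/\beta},\ \epsilon^{d/(\beta+1)}\}=c\,\epsilon^{d_\star/\beta}.$$
As $\epsilon\ge\epsilon_n$, the stochastic errors in (D.2) and (D.4) are at most $C\epsilon$. The claim follows from (D.3).

**(b) Recovering trajectories.** Set $s_0:=\min(\tau/2,\ 1/(4L))$. For $0\le t\le t_0$, define
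$$M_t(x):=\frac1{s_0}\int_t^{t+s_0}\varphi_s(x)\,ds.$$
Its derivative along $f$ is $(\varphi_{t+s_0}-\varphi_t)/s_0$. By Lemma A.1, its components are adapted to $f$.

Let $Y_i'$ be the observation at the random time $T_i$. Then $M_t$ is the regression function of $(\tau/s_0)\mathbb 1_{[t,t+s_0]}(T_i)\,Y'_i$ on $X_i$, and the moment conditions of Appendix D.2 hold.

We have $M_t=M_0\circ\varphi_t$. The map $M_0-\mathrm{id}$ has Lipschitz constant at most $e^{Ls_0}-1\le1/2$. Therefore
$$|y-\varphi_t(x)|\le2\,|M_0(y)-M_t(x)|\qquad\text{for all }y.$$
Suppose that $\hat M$ has error at most $\delta\ge1/n$ on $[0,t_0]\times B_j$. For $x\in B_{j+1}$, minimize $|\hat M_0(y)-\hat M_t(x)|$ over $y$ in a $1/n$-net of $B_j$. The minimizer estimates $\varphi_t(x)$ with error at most $C\delta$.

Since $M_t(x)$ is Lipschitz in $(t,x)$, it suffices to estimate it on a $1/n$-net and to extend by nearest neighbors. All union bounds are therefore over polynomially many events.

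**(c) Iteration.** With the first group, estimate $M$ on $[0,t_0]\times B_0$ by the kernel $K_h$ with $h=(n^{-1}\log n)^{1/(2\beta+d)}$. By Lemma A.2, (D.2) and (b), we obtain the flow on $[0,t_0]\times B_1$ with error at most
$$\delta_1:=C(n^{-1}\log n)^{\beta/(2\beta+d)}.$$

Suppose that the flow has been estimated on $[0,t_0]\times B_j$ with error at most $\delta_j$. Condition on the groups used so far. Apply (a) to $M$, using the next group and $\epsilon=\max(\epsilon_n,\delta_j^{(\beta+1)/2})$. Then apply (b). With high probability, this gives the flow on $[0,t_0]\times B_{j+1}$ with error at most
$$\delta_{j+1}:=C\log n\cdot\max\big(\epsilon_n,\ \delta_j^{(\beta+1)/2}\big).$$

Until the first entry of the maximum dominates, each round multiplies the exponent of $1/n$ by $(\beta+1)/2>1$. Hence there is $R=R(\beta,d)$ such that $\delta_R^{(\beta+1)/2}\le\epsilon_n$ for all large $n$.

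Finally, apply (a) at $x_0$ with $\epsilon=\epsilon_n$ to the components of $\Psi_f$, using the observations at time $\tau$ from the last group. This proves $(\ast)$. ∎
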